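\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Kb}{\overline{K}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Ehat}{\hat{\mathcal{E}}}
\newcommand{\Estar}{\mathcal{E}_*}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title{The price of the RKHS estimate of a Gaussian random field:\\
constant, logarithmic or linear}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regularization in a reproducing kernel Hilbert space (RKHS) with a convex loss returns the MAP estimate of a Gaussian random field. For the losses used in robust regression, this differs from the minimum variance estimate. We study the largest possible ratio of the mean squared errors of the two estimates at $N$ sampling locations, over all kernels and all choices of locations. For the Huber loss the ratio is bounded by a constant. For the absolute value loss it is exactly of order $\log N$, and the same upper bound holds for the Vapnik loss. For skewed losses, such as the quantile loss, it is exactly of order $N$. If large errors are charged linearly, the RKHS estimate is within a constant factor of the minimum variance in all of these cases. No condition is placed on smoothness, eigenfunctions, leverage or signal-to-noise ratio.
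\end{abstract}

\section{Introduction}

Let $y_1,\ldots,y_N$ be noisy measurements of a function at locations $x_1,\ldots,x_N$ in a set $\mathcal{X}$. Kernel methods estimate the function by
\begin{equation}\label{Fhat}
\hat F=\arg\min_{f\in\mathcal{H}}\Big(\sum_{i=1}^N V[y_i-f(x_i)]+\tfrac12\|f\|_{\mathcal{H}}^2\Big),
\end{equation}
where $V$ is a convex loss and $\mathcal{H}$ is the RKHS of a kernel $K$. The regularization parameter has been absorbed in $K$.

Suppose that the unknown function $F$ is a Gaussian random field with covariance $K$, and that the noise has density proportional to $\exp(-V)$. If $V$ is quadratic, $\hat F$ is the posterior mean \cite{KW}, so no estimate has a smaller mean squared error. For other losses, Aravkin, Bell, Burke and Pillonetto \cite{ABBP} proved that $\hat F$ gives the maximum a posteriori (MAP) estimate on every finite set containing the $x_i$. They also showed that it need not equal the posterior mean. Nevertheless, in their experiment with the absolute value loss, the errors of the two estimates at the sampling locations were almost the same.

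Being a mode does not by itself make an estimate accurate. The question that remains is how much of the optimality of the quadratic case survives. Let $\cR_V(N)$ be the supremum, over all kernels and all sets of $N$ locations, of
\[
\frac{\E\sum_i[\hat F(x_i)-F(x_i)]^2}{\E\sum_i[\E(F(x_i)|y)-F(x_i)]^2}\;.
\]
{\em The main result of this paper is that
\begin{equation}\label{Summary}
\cR_V(N)\asymp
\begin{cases}
1&\text{for the Huber loss},\\
\log N&\text{for the absolute value loss},\\
N&\text{for the quantile loss of any level other than }1/2,
\end{cases}
\end{equation}
and that $\cR_V(N)=O(\log N)$ for the Vapnik loss.} With the symmetric losses, solving the convex program \eqref{Fhat} therefore costs at most a logarithmic factor relative to integrating the posterior, whatever the kernel. For the absolute value loss, that factor does occur.

Other work on the Bayesian meaning of \eqref{Fhat} has defined modes in function space \cite{Dashti} and extended the representer theorem to the whole posterior \cite{Lee}. MAP estimates are also known to be Bayes estimates for a Bregman loss built from the model \cite{BurgerLucka,Pereyra}. These results do not compare mean squared errors. Such errors have been computed for robust regression with large Gaussian designs \cite{ElKaroui}, where maximum likelihood is known to be suboptimal \cite{Bean}. The fixed design results of \cite{Lei} require a smooth, strongly convex loss and a regular design, and those of \cite{dOrsi} require a spread condition on the design. For RKHS estimates with general losses, the recent rates of \cite{Kalogridis} assume a continuous kernel and random locations, and are stated in terms of a supremum norm analogue of the effective dimension. We are not aware of an earlier bound on $\cR_V(N)$ of the right order for any loss in \eqref{Summary}.

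The difficulty is that these losses are affine far from the origin. They have no curvature with which to penalize a large error, and when the design is arbitrary a few large errors can dominate the risk. We control such errors by combining the symmetry of the loss with transportation inequalities.

Section \ref{ModelSection} gives the model. Section \ref{RiskSection} states the risk bounds, and Section \ref{ExampleSection} describes kernels that attain them. Section \ref{ConclusionSection} concludes. All proofs are in Section \ref{AppendixSection}.

\section{Statistical Model}\label{ModelSection}

\begin{assumption}\label{FieldAssumption}
$F$ is a zero-mean Gaussian random field on $\mathcal{X}$ with covariance $K$. The locations $x_1,\ldots,x_N$, $N\ge2$, are arbitrary, and the matrix $\Kb=[K(x_i,x_j)]$ is nonzero.
\end{assumption}

\begin{assumption}\label{NoiseAssumption}
The loss $V:\mathbf{R}\to\mathbf{R}$ is convex, has a minimum at $0$ and tends to infinity at $\pm\infty$. It is affine on $(-\infty,-b]$ and on $[b,\infty)$ for some $b\ge0$. The measurements are $y_i=F(x_i)+e_i$, where the $e_i$ are independent of each other and of $F$, with density $p\propto\exp(-V)$.
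\end{assumption}

This is the model of \cite{ABBP} with a common loss and with the two scale parameters absorbed in $K$ and $V$. It includes the absolute value loss $|r|$, the Vapnik loss $(|r|-\epsilon)_+$, the quantile loss $\max\{\alpha r,(\alpha-1)r\}$ with $0<\alpha<1$, and the Huber loss, which is quadratic on $[-b,b]$ and continuously differentiable. Positive multiples of these are included too.

Both assumptions are in force throughout. The letters $c$ and $C$ denote positive constants that depend only on $V$ and may change from line to line. We write $|\cdot|$ for the Euclidean norm and set
\[
u_i=\hat F(x_i)-F(x_i),\qquad
\Ehat=\E|u|^2,\qquad
\Estar=\E\sum_{i=1}^N[\E(F(x_i)|y)-F(x_i)]^2 ,
\]
so that $\cR_V(N)=\sup\Ehat/\Estar$. The effective dimension is
\[
d=\tr\big[\Kb(\Kb+\Id)^{-1}\big].
\]
Let $J$ be the Fisher information of $p$ and $\sigma^2$ its variance. The van Trees inequality \cite{GillLevit} gives $\Estar\ge\tr[\Kb(\Id+J\Kb)^{-1}]$, and the best affine estimate has risk $\tr[\Kb(\Id+\sigma^{-2}\Kb)^{-1}]$. Hence
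\begin{equation}\label{BayesRisk}
cd\le\Estar\le Cd,\qquad \Estar\le N\sigma^2 .
\end{equation}

\section{Risk of the RKHS estimate}\label{RiskSection}

\subsection{General losses}

We begin with a criterion that charges large errors linearly. Define
\[
\phi(t)=\min(t^2,|t|).
\]

\begin{proposition}\label{BaseProposition}
For every kernel and all locations,
\begin{equation}\label{BaseBound}
\E\sum_{i=1}^N\phi(u_i)+\E\|\hat F\|_{\mathcal{H}}^2\le C\,\Estar .
\end{equation}
If $x_1,\ldots,x_N,x$ are exchangeable random locations, independent of the field and the noise, then also
\begin{equation}\label{NewPoint}
\E\min\big\{1,[\hat F(x)-F(x)]^2\big\}\le C\,\E[\E(F(x)|y)-F(x)]^2 ,
\end{equation}
where the posterior mean is taken given the locations.
\end{proposition}

Any growth of $\cR_V(N)$ must therefore come from errors much larger than the noise. Whether such errors occur depends on the smoothness and the symmetry of $V$.

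\subsection{Smooth symmetric losses}

\begin{theorem}\label{SmoothTheorem}
Suppose that $V$ is even and has a Lipschitz derivative, as the Huber loss does. Then $\Ehat\le C\,\Estar$ for every kernel, every $N$ and all locations.
\end{theorem}

\subsection{Piecewise linear symmetric losses}

\begin{theorem}\label{LogTheorem}
Suppose that $V$ is even and piecewise linear with finitely many kinks, as the absolute value and Vapnik losses are. Then
\[
\Ehat\le C\log N\;\Estar
\]
for every kernel and all locations. For the absolute value loss, $\cR_V(N)\ge c\log N$.
\end{theorem}

Rescaling the measurements changes $V(r)=|r|$ into any of its positive multiples and leaves $\cR_V(N)$ unchanged. For this loss the constants are thus absolute.

\subsection{Skewed losses}

\begin{theorem}\label{SkewTheorem}
For every loss, $\cR_V(N)\le CN$. If $\E e_1$ is not a minimizer of $V$, then $\cR_V(N)\ge cN$.
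\end{theorem}

For the quantile loss, $\E e_1=1/\alpha-1/(1-\alpha)$ and the only minimizer is $0$. The three theorems together give \eqref{Summary}.

\section{Least favorable kernels}\label{ExampleSection}

The lower bounds come from priors that are diffuse along a subspace $\mathcal{L}\subset\mathbf{R}^N$ and concentrated near it. Let
\[
Q_{\mathcal{L}}(e)=\min\Big\{|u|^2:\ u\text{ minimizes }\sum_iV(e_i-u_i)\text{ over }\mathcal{L}\Big\}.
\]

\begin{proposition}\label{SubspaceProposition}
Let $P$ be the orthogonal projection on $\mathcal{L}$, and take $\mathcal{X}=\{1,\ldots,N\}$, $x_i=i$ and $\Kb=\lambda P+\lambda^{-1}(\Id-P)$. Then $\liminf_{\lambda\to\infty}\Ehat\ge\E Q_{\mathcal{L}}(e)$. In particular, $\cR_V(N)\ge\E Q_{\mathcal{L}}(e)/(N\sigma^2)$.
\end{proposition}

\begin{example}\label{SkewExample}
Suppose that $\E e_1$ is not a minimizer of $V$. Let $\mathcal{L}=\{u:u_N=\kappa\sum_{i<N}u_i\}$, with $\kappa>0$ small. Each of the first $N-1$ fitted values is biased, and the last one adds up the biases. We show in Appendix \ref{SkewProof} that $\E Q_{\mathcal{L}}\ge cN^2$.
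\end{example}

With a symmetric loss there is no bias to add up. The next example instead forms about $\log N$ independent sums of noise variables and arranges for one fitted value to add up their absolute values. Which fitted value does so depends on the noise.

\begin{example}\label{LogExample}
Let $V(r)=|r|$, let $N$ be large, and set $k=\lfloor(\log N)/20\rfloor$ and $n=\lfloor N/(k+2)\rfloor$. Let $q$ be the piecewise linear interpolant of $t^2$ at the integers, and define on $\mathbf{R}^k$
\[
f(x)=\|x\|_1+\tfrac12+k^{-3}\sum_{l=1}^kq(x_l).
\]
This function is convex, and it is affine on each cube $a+[0,1]^k$, $a\in\mathbf{Z}^k$. Let $\mathcal{A}$ be the family of those cubes that meet $\{6k\le\|x\|_1\le25k\}$. The {\em nodes} of such a cube are the $2^k$ points of $a+\{k^{-2},1-k^{-2}\}^k$, so each node lies in exactly one cube. For a node $v$ put $z_v=(1,v)/f(v)$, with coordinates numbered $0,\ldots,k$.

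A vector $u\in\mathbf{R}^N$ has coordinates $u_{l,j}$ for $0\le l\le k$ and $1\le j\le n$, a coordinate $u_v$ for each node, and a coordinate $u_A$ for each $A\in\mathcal{A}$. The subspace $\mathcal{L}$ is defined by
\begin{equation}\label{Constraints}
\sum_{j=1}^nu_{l,j}=4\sum_vu_v\,(z_v)_l\quad(0\le l\le k),\qquad
u_A=\sum_{v\in A}u_v\quad(A\in\mathcal{A}),
\end{equation}
with all remaining coordinates zero. We show in Appendix \ref{LogLowerProof} that $\E Q_{\mathcal{L}}\ge cN\log N$.
\end{example}

\begin{remark}
In Proposition \ref{SubspaceProposition}, $d\to\dim\mathcal{L}$. The theorems therefore apply to linear regression with an arbitrary $N\times s$ design matrix $X$ and noise density $p$. When the fit is almost surely unique, $\E|X(\hat\beta-\beta)|^2$ is at most $Cs$ for Huber regression and at most $Cs\log N$ for least absolute deviations. In Example \ref{LogExample}, every least absolute deviations fit has risk at least $cs\log N$, with $s=\dim\mathcal{L}$.
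\end{remark}

\section{Conclusion}\label{ConclusionSection}

The MAP interpretation of \eqref{Fhat} in \cite{ABBP} is the same for every loss, but the accuracy that comes with it is not. Relative to the minimum variance estimate, the worst case price is a constant for the Huber loss, a logarithm for the absolute value loss, and a factor $N$ for skewed losses.

These statements concern a correctly specified model and the error at the sampling locations. At a new location we have bounded only the truncated error \eqref{NewPoint}. For the Vapnik loss we have not determined whether the logarithm is needed, since the proof for Example \ref{LogExample} uses the kink at the origin.

\section{Appendix}\label{AppendixSection}

\subsection{Lemmas}

Let $S=\Kb^{1/2}$, and write the vector of the $F(x_i)$ as $g=S\zeta$ with $\zeta$ standard Gaussian. By the representer theorem, $u=S(\theta-\zeta)$ and $\|\hat F\|_{\mathcal{H}}=|\theta|$, where $\theta$ minimizes $\sum_iV(e_i-u_i)+|\theta|^2/2$. This minimizer is continuous in $S$. By Fatou's lemma it is enough to prove the upper bounds, in terms of $d$, for invertible $\Kb$. We assume invertibility from now on.

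Let $\psi$ be the right derivative of $V$, so that $p'=-\psi p$ almost everywhere and $\int\psi p=0$. Since $V$ is eventually affine,
\begin{equation}\label{Tails}
\Prob(e_1>t)\le Cp(t),\qquad\Prob(e_1<-t)\le Cp(-t)\qquad(t\ge0).
\end{equation}
It follows that $p$ is the image of the two-sided exponential law under an increasing Lipschitz map. In particular, the law of $(e,\zeta)$, or of any subset of its coordinates, satisfies the Poincar\'e inequality $\mathrm{Var}(h)\le C\E|\nabla h|^2$; see \cite{Ledoux}.

We need a family of auxiliary problems. They depend on the unobserved noise and serve only in the proofs. Call $w:\mathbf{R}\to[0,1]$ {\em admissible} if it is $\frac12$-Lipschitz and $V$ is affine on $[t-2w(t),t+2w(t)]$ for every $t$. The function $w=0$ is always admissible and gives the original problem. Define
\begin{equation}\label{Auxiliary}
V_s(r)=\frac12\int_{-1}^1V(r+\xi s)\,d\xi,\qquad
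\Phi(e,\zeta)=\min_\theta\Big(\sum_iV_{w(e_i)}(e_i-u_i)+\tfrac12|\theta|^2\Big),\quad u=S(\theta-\zeta).
\end{equation}
In the next two lemmas, $\theta$ and $u$ denote the solution of \eqref{Auxiliary}. It satisfies
\begin{equation}\label{Optimality}
\theta=S\eta,\qquad\eta_i\in\partial V_{w(e_i)}(e_i-u_i).
\end{equation}
Let $U_i(t)$ and $\eta_i(t)$ be the values of $u_i$ and $\eta_i$ when $e_i$ is replaced by $t$ and the other variables are held fixed.

\begin{lemma}\label{CoordinateLemma}
Let $w$ be admissible.
\begin{enumerate}
\item[(i)] $\theta$ is Lipschitz in $\zeta$. Almost everywhere, its Jacobian is symmetric with eigenvalues in $[0,1]$.
\item[(ii)] $U_i$ is nondecreasing and $\frac32$-Lipschitz, and it is $1$-Lipschitz if $w=0$. Almost everywhere, $\sum_iU_i'(e_i)\le\frac32\dv_\zeta\theta$.
\item[(iii)] For almost every $t$, $\eta_i(t)$ lies between $\psi(t-3U_i(t))$ and $\psi(t-U_i(t)/2)$.
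\end{enumerate}
\end{lemma}

\begin{IEEEproof}
As a function of $\zeta$, $\Phi$ is the Moreau envelope of a convex function and $\theta$ is its gradient. This gives (i).

For (ii), regard $\hat g=S\theta$ as a function of $(e,g)$. After minimizing over the other coordinates, $\hat g_i$ is the minimizer in $v$ of
\[
\frac12\int_{-1}^1V(\chi(\xi)-v)\,d\xi+\Gamma(v),\qquad\chi(\xi)=g_i+e_i+\xi w(e_i),
\]
where $\Gamma$ is strictly convex and depends on neither $e_i$ nor $g_i$. By monotonicity of subdifferentials, this minimizer is nondecreasing in $\chi$, and it grows by at most $s$ when $\chi$ is replaced by $\chi+s$. Adding $s>0$ to $e_i$ raises $\chi$ pointwise by an amount in $[0,3s/2]$, equal to $s$ if $w=0$. Adding $3s/2$ to $g_i$ raises $\chi$ by exactly $3s/2$. This proves the claims about $U_i$ and gives $U_i'(e_i)\le\frac32\,\partial\hat g_i/\partial g_i$. The Jacobians $\partial\hat g/\partial g$ and $\partial\theta/\partial\zeta$ are similar, so they have the same trace.

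For (iii), let $V$ be differentiable at $t$, and suppose that $v=U_i(t)\ge0$; the other case is analogous. The number $\eta_i(t)$ is an average of subgradients of $V$ at the points $t+\xi w(t)-v$. If $v\le w(t)$ it equals $\psi(t)$, and otherwise all these points exceed $t-3v$. In both cases $\eta_i(t)\ge\psi(t-3v)$. If $v\le2w(t)$ then $\eta_i(t)\le\psi(t)=\psi(t-v/2)$, and otherwise all the points are below $t-v/2$. In both cases $\eta_i(t)\le\psi(t-v/2)$.
\end{IEEEproof}

Let $\cI=[-b-2,b+2]$ and define
\[
m_i=\int U_i'(t)p(t)\,dt\le\tfrac32,\qquad a_i=\min\Big\{1,\ \sup_{t\in\cI}|U_i(t)|\Big\}.
\]
Neither depends on $e_i$. By \eqref{Tails}, and because $p$ is bounded below on $\cI$, there is a constant $C_0$ with
\begin{equation}\label{Oscillation}
\sup_{\cI}|U_i-U_i(0)|\le C_0m_i,\qquad\int|U_i-U_i(0)|\,p\le C_0m_i .
\end{equation}

\begin{lemma}\label{BaseLemma}
For every admissible $w$, with a constant that does not depend on $w$,
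\[
X:=\E\sum_i\big[m_i+a_i^2+\phi(u_i)\big]+\E|\theta|^2\le Cd .
\]
\end{lemma}

\begin{IEEEproof}
We first fix $i$ and drop it from the notation. Put $Y=\int(\psi-\eta)\,U\,p$. The integrand is nonnegative by Lemma \ref{CoordinateLemma}(iii). We claim that
\begin{equation}\label{OneDim}
a^2+\int\phi(U)\,p\le C(Y+m),\qquad\Big|\int\eta\,p\Big|\le C(a+m).
\end{equation}
Let $s=|U(0)|$. By \eqref{Oscillation}, the first inequality follows from $\phi(s)\le C(Y+m)$. That is clear if $s\le2C_0m$. Otherwise, suppose for instance that $U(0)>0$. Then $U\ge s/2$ on $\cI$, so
\[
Y\ge cs\int_{\cI}[\psi(t)-\psi(t-s/4)]\,dt\ge cs\min(s,1).
\]
The second inequality is trivial if $a=1$, so let $a<1$. We have $\int\eta p=\int(\eta-\psi)p$. The contribution of $\cI$ is at most $C\int[\psi(t+3a)-\psi(t-3a)]\,dt\le Ca$ in absolute value. Outside $\cI$, $\eta(t)\ne\psi(t)$ requires $3|U(t)|\ge2$. By \eqref{Oscillation}, this has probability at most $C(a+m)$. This proves \eqref{OneDim}.

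We now integrate by parts in both $e$ and $\zeta$, as in \cite{Stein}. Let $D=\E\,\theta\cdot\zeta=\E\dv_\zeta\theta$. Then $\sum_i\E\psi(e_i)u_i=\sum_i\E m_i\le\frac32D$. By \eqref{Optimality}, $\eta\cdot u=|\theta|^2-\theta\cdot\zeta$. Therefore
\[
\sum_i\E Y_i+\E|\theta|^2=\sum_i\E m_i+D\le\tfrac52D ,
\]
and \eqref{OneDim} gives $X\le CD<\infty$.

Let $P$ project on the eigenvectors of $\Kb$ with eigenvalue above $1$. Both $\mathrm{rank}\,P$ and $\tr[\Kb(\Id-P)]$ are at most $2d$. Write
\[
D=\E\,\theta\cdot P\zeta+\E\,\eta\cdot S(\Id-P)\zeta .
\]
The first term is at most $\mathrm{rank}\,P$ by Lemma \ref{CoordinateLemma}(i). In the second, integrate the $i$th summand over $e_i$, and then use \eqref{OneDim} and the Cauchy--Schwarz inequality. This gives $D\le2d+C\sqrt{dX}$. Hence $X\le Cd+C\sqrt{dX}$, and so $X\le Cd$.
\end{IEEEproof}

\begin{lemma}\label{CrudeLemma}
Let $w=0$. If $d\le\frac12$, then $\Ehat\le Cd$. For every $d$, there is a constant $C_1\ge1$, depending only on $V$, such that $\E\sum_iu_i^2\,1\{|u_i|>C_1N\}\le C$.
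\end{lemma}

\begin{IEEEproof}
If $d\le\frac12$, the eigenvalues of $\Kb$ are at most $1$ and $\tr\Kb\le2d$. Thus $\Ehat\le2\E|\theta|^2+2\tr\Kb\le Cd$. For the second claim, comparing $\theta$ with $\zeta$ in the objective gives $\sum_iV(e_i-u_i)\le\sum_iV(e_i)+|\zeta|^2/2$, so
\begin{equation}\label{Crude}
\|u\|_1\le C\big(N+\|e\|_1+|\zeta|^2\big).
\end{equation}
Hence $\Prob(\|u\|_1>t)\le\exp(CN-ct)$, and we integrate this bound.
\end{IEEEproof}

The next lemma makes the data independent of a statistic by moving them a distance controlled by its entropy. It applies the sequential coupling of Marton \cite{Marton} and Talagrand \cite{Talagrand} conditionally on the statistic. The related use of information to bound the effect of a data-dependent choice is due to \cite{RussoZou}.

\begin{lemma}\label{CouplingLemma}
Let $\omega$ be a function of $(e,\zeta)$ with finitely many values and entropy $H$. There is a pair $(e',\zeta')$, distributed as $(e,\zeta)$ and independent of $\omega$, such that $\E|\zeta-\zeta'|^2\le2H$ and $e_i=e_i'+\delta_i(e_i')$. Here the function $\delta_i$ and a number $h_i\ge0$ are determined by $(\omega,\zeta',e_1',\ldots,e_{i-1}')$, and
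\[
\int\phi(\delta_i)\,p+\sup_{\cI}\phi(\delta_i)\le Ch_i,\qquad\sum_i\E h_i\le H .
\]
\end{lemma}

\begin{IEEEproof}
Order the coordinates as $\zeta_1,\ldots,\zeta_N,e_1,\ldots,e_N$. For each one, let $\mu$ be its law and $\nu$ its conditional law given $\omega$ and the earlier coordinates. Let $h$ be the relative entropy of $\nu$ with respect to $\mu$. By the chain rule, the expectations of these $2N$ entropies sum to $H$.

Define the primed coordinate as the point that has the same quantile under $\mu$ as the unprimed one has under $\nu$. Since $\nu$ has a density, the primed coordinate has law $\mu$ given $\omega$ and the earlier coordinates. The unprimed one is almost surely its image under the nondecreasing map $t\mapsto t+\delta(t)$ that carries $\mu$ to $\nu$.

Theorems 1.1 and 1.2 of \cite{Talagrand}, in dimension one, give $\int\delta^2d\mu\le2h$ for the standard Gaussian law and $\int\phi(\delta)\,d\mu\le Ch$ for the two-sided exponential law. The latter inequality passes to increasing Lipschitz images, and so to $p$.

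It remains to bound $\delta(t)$ for $t\in\cI$. By Pinsker's inequality, the interval between $t$ and $t+\delta(t)$ has $\mu$-measure at most $\sqrt{h/2}$. Hence $\min(|\delta(t)|,2)\le C\sqrt h$. If $|\delta(t)|>2$, monotonicity gives $|\delta|\ge|\delta(t)|/2$ on a unit interval with endpoint $t$, so $|\delta(t)|\le C\int\phi(\delta)p\le Ch$.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{BaseProposition}}

Inequality \eqref{BaseBound} follows from \eqref{BayesRisk} and Lemma \ref{BaseLemma} with $w=0$.

For \eqref{NewPoint}, add a measurement at $x_{N+1}=x$ and condition on the locations. Let $s_i$ be the error at $x_i$ of the estimate computed without $y_i$. Since $0$ minimizes $V$, adding a measurement with zero residual does not change the estimate, so $U_i(s_i)=s_i$. As $U_i$ is $1$-Lipschitz, $a_i\ge\min(1,|s_i|)$. Lemma \ref{BaseLemma} and \eqref{BayesRisk} now bound $\sum_i\E\min(1,s_i^2)$ by $C\Estar$, where $\Estar$ refers to all $N+1$ measurements. The $i$th term of $\Estar$ can only grow when $y_i$ is withheld. Averaging over the exchangeable locations gives \eqref{NewPoint}.

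\subsection{Proof of Theorem \ref{SmoothTheorem}}

Take $w=0$, fix $i$, and let $z$ collect $\zeta$ and the $e_j$ with $j\ne i$. Let $L=\sup\psi$, and let $L'$ be the Lipschitz constant of $\psi$. For $T\ge b+2$, consider the closed sets
\[
\Omega_0=\{z:U_i(1)\le1\},\qquad\Omega_T=\{z:U_i(0)\ge T\}.
\]
Since $U_i(0)$ is an odd function of $z$ and $U_i(1)\le U_i(0)+1$, we have $\Prob(\Omega_0)\ge\frac12$. Also $\Prob(\Omega_0^c)\le\E a_i^2$.

Let $\Delta$ denote the difference between a configuration with $z\in\Omega_T$, $e_i=0$ and one with $z\in\Omega_0$, $e_i=1$. In the first $\eta_i=-L$, and in the second $\eta_i\ge0$. Hence $\Delta\eta_i\,\Delta u_i\le-L(T-1)$. For $j\ne i$, the function $\psi$ is nondecreasing and Lipschitz, so
\[
\Delta\eta_j\,\Delta u_j\le\Delta\eta_j\,\Delta e_j-(\Delta\eta_j)^2/L'\le L'(\Delta e_j)^2/4 .
\]
On the other hand, \eqref{Optimality} gives
\[
\Delta\eta\cdot\Delta u=\Delta\theta\cdot(\Delta\theta-\Delta\zeta)\ge-|\Delta\zeta|^2/4 .
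\]
It follows that $\dist(\Omega_T,\Omega_0)\ge c\sqrt T$.

We now use the argument of Gromov and Milman \cite{GromovMilman}. Let $\pi(s)=\Prob(\dist(z,\Omega_0)>s)$ for $s\ge0$. The function $\min\{1,(\dist(z,\Omega_0)-s)_+/s_0\}$ vanishes with probability at least $\frac12$, so its variance is at least $\pi(s+s_0)/2$. By the Poincar\'e inequality, its variance is at most $C\pi(s)/s_0^2$. For a large constant $s_0$ we obtain $\pi(s+s_0)\le\pi(s)/2$. Iterating, and using symmetry,
\[
\Prob(|U_i(0)|\ge T)\le C\exp(-c\sqrt T)\,\E a_i^2\qquad(T\ge b+2).
\]
When $|U_i(0)|\le b+2$ we have $U_i(0)^2\le Ca_i^2$. Thus $\E U_i(0)^2\le C\E a_i^2$.

Finally, \eqref{Oscillation}, the Poincar\'e inequality for $p$ and $0\le U_i'\le1$ give $\int[U_i-U_i(0)]^2p\le Cm_i$. Therefore $\E u_i^2\le C\E(a_i^2+m_i)$. Summing over $i$ and using Lemma \ref{BaseLemma} and \eqref{BayesRisk} completes the proof.

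\subsection{Proof of the upper bound in Theorem \ref{LogTheorem}}

We test the original problem against the dual solution of a smoothed problem, computed from a nearby copy of the data. The copy is independent of the positions and signs of the large residuals, so each large residual contributes to the duality gap. We then show that the gaps are summable over the amount of smoothing. A similar telescoping of regularized minima is used for chaining in \cite{vanHandel}.

\subsubsection{The smoothed problems}

Let $\Lambda\subset[-b,b]$ be the set of kinks, let $L=\sup\psi$, and put
\[
\rho(t)=\min\{1,\dist(t,\Lambda)\},\qquad
w_\tau(t)=\min\big\{\tau\sqrt{\rho(t)},\ \tau^{3/4}\rho(t)\big\}.
\]
The function $w_\tau$ is even, $\tau^{3/4}$-Lipschitz and at most $\tau$. It equals $\tau\sqrt\rho$ where $\rho\ge\sqrt\tau$. Fix a power of two $\tau_0$ such that $(2\tau_0)^{3/4}\le\frac12$ and $4\tau_0$ is less than the distance between any two kinks. Then $w_\tau$ is admissible for $\tau\le2\tau_0$. Let $\Phi_\tau$ and $\eta^\tau$ be the corresponding quantities in \eqref{Auxiliary} and \eqref{Optimality}, and let $\Phi_0$ be the original minimum. Since $\eta^\tau$ is an odd function of $(e,\zeta)$,
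\begin{equation}\label{MeanZero}
\E\eta^\tau=0 .
\end{equation}

The subdifferentials $[\eta_-,\eta_+]$ of $V$ at its kinks cover $[-L,L]$. On each of them set $\beta(\eta)=(\eta-\eta_-)(\eta_+-\eta)/(\eta_+-\eta_-)$. For $0<s\le2\tau_0$, the function $V_s$ is quadratic within distance $s$ of each kink and equals $V$ elsewhere. Direct calculation shows that its convex conjugate is $V^*-s\beta$ on $[-L,L]$. Moreover, $V_s''\le C/s$ and $|V_s-V_{s'}|\le C|s-s'|$, and $\beta(V_s'(r))=0$ unless $\dist(r,\Lambda)<s$. By convex duality,
\begin{equation}\label{Dual}
\Phi_\tau=\max_{\eta\in[-L,L]^N}\Big(\mathcal{D}(y,\eta)+\sum_iw_\tau(e_i)\beta(\eta_i)\Big),\qquad
\mathcal{D}(y,\eta)=\eta\cdot y-\sum_iV^*(\eta_i)-\tfrac12|S\eta|^2 ,
\end{equation}
and the maximum is attained at $\eta^\tau$.

In the next two steps, $u_i$, $U_i$, $m_i$ and $a_i$ refer to the problem with $w=w_\tau$. For $\delta\ge0$ define
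\[
Z_i(\delta)=\{t\in\cI:\ \dist(t-U_i(t),\Lambda)\le w_\tau(t)+2\delta\}.
\]
We have
\begin{equation}\label{ZBound}
\rho\le2a_i+4\delta\ \text{ on }Z_i(\delta),\qquad
|Z_i(\delta)|\le C(m_i+\tau^{3/4}a_i+\delta),
\end{equation}
where $|Z_i(\delta)|$ is the Lebesgue measure. The first inequality is trivial if $a_i=1$. Otherwise it follows from $\rho\le a_i+w_\tau+2\delta$ and $w_\tau\le\rho/2$. For the second, \eqref{Oscillation} shows that every point of $Z_i(\delta)$ is within $C_0m_i+\tau^{3/4}(2a_i+4\delta)+2\delta$ of the finite set $\Lambda+U_i(0)$.

\subsubsection{The duality gaps are summable}

Let $G(\tau)=\E[\Phi_0-\mathcal{D}(y,\eta^\tau)]\ge0$. We claim that
\begin{equation}\label{Summable}
\sum_{\tau=\tau_0,\,\tau_0/2,\,\tau_0/4,\ldots}\frac{G(\tau)}{\tau}\le Cd .
\end{equation}
Let $\Psi(\tau)=\E(\Phi_\tau-\Phi_0)\ge0$. Using $\eta^\tau$ in \eqref{Dual} at $\tau$ and at $2\tau$ gives
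\[
\Psi(\tau)=-G(\tau)+\E\sum_iw_\tau(e_i)\beta(\eta_i^\tau),\qquad
\Psi(2\tau)\ge-G(\tau)+\E\sum_iw_{2\tau}(e_i)\beta(\eta_i^\tau).
\]
Hence
\[
G(\tau)\le\Psi(2\tau)-2\Psi(\tau)+\E\sum_i(2w_\tau-w_{2\tau})(e_i)\,\beta(\eta_i^\tau).
\]
The $i$th summand vanishes unless $\rho(e_i)\le\sqrt{2\tau}$ and $e_i\in Z_i(0)$. By \eqref{ZBound}, its integral over $e_i$ is at most
\[
C\tau^{3/4}\min(\sqrt\tau,a_i)\,(m_i+\tau^{3/4}a_i)\le C\tau^{5/4}(m_i+a_i^2).
\]
By Lemma \ref{BaseLemma},
\[
\frac{G(\tau)}{\tau}\le2\Big[\frac{\Psi(2\tau)}{2\tau}-\frac{\Psi(\tau)}{\tau}\Big]+C\tau^{1/4}d .
\]
The brackets telescope, so it remains to show that $\Psi(2\tau_0)\le Cd$. For $\tau=2\tau_0$, consider the integral of $w_\tau(e_i)\beta(\eta_i^\tau)$ over $e_i$. By \eqref{ZBound}, the part over $\cI$ is at most $Ca_i(m_i+a_i)$. Outside $\cI$, the integrand vanishes unless $|u_i|\ge1$. Lemma \ref{BaseLemma} thus gives $\Psi(2\tau_0)\le Cd$, and \eqref{Summable} follows.

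\subsubsection{Transporting the dual solution}

Let $\omega$, $H$ and $(e',\zeta')$ be as in Lemma \ref{CouplingLemma}, and put $y'=S\zeta'+e'$. Let $\theta'$, $u'$, $\eta'$ solve the smoothed problem at $(e',\zeta')$. In this step $U_i$, $m_i$, $a_i$ and $Z_i$ are also computed at $(e',\zeta')$. We claim that
\begin{equation}\label{Transport}
\E[\Phi_0(e,\zeta)-\mathcal{D}(y,\eta')]\le G(\tau)+CH/\tau+C\tau^{3/2}d .
\end{equation}
The two pairs have the same law, so the left side equals $G(\tau)+\E\,\eta'\cdot(y'-y)$. Use $\theta'+\zeta-\zeta'$ as a candidate in \eqref{Auxiliary} at $(e,\zeta)$. It has error vector $u'$, and therefore
\[
\Phi_\tau(e,\zeta)-\Phi_\tau(e',\zeta')\le\eta'\cdot(y-y')+\sum_iB_i(e_i')+\tfrac12|\zeta-\zeta'|^2 .
\]
Here, with $r=t-U_i(t)$, $\delta=\delta_i(t)$ and $t\notin\Lambda$,
\[
B_i(t)=V_{w_\tau(t+\delta)}(r+\delta)-V_{w_\tau(t)}(r)-V_{w_\tau(t)}'(r)\,\delta .
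\]
Taking expectations gives $\E\,\eta'\cdot(y'-y)\le\sum_i\E B_i(e_i')+H$. The functions $U_i$ and $\delta_i$ are jointly independent of $e_i'$. By Lemmas \ref{BaseLemma} and \ref{CouplingLemma}, it therefore suffices to prove
\begin{equation}\label{BBound}
\int B_i\,p\le Ch_i/\tau+C\tau^{3/2}(m_i+a_i^2).
\end{equation}

The properties of $V_s$ give
\[
B_i(t)\le C|\delta|,\qquad
B_i(t)\le C\delta^2/w_\tau(t)+C|w_\tau(t+\delta)-w_\tau(t)| ,
\]
and $B_i(t)=0$ if $\dist(r,\Lambda)>w_\tau(t)+2|\delta|$.

For $t\notin\cI$ we have $w_\tau(t)=\tau$, and also $w_\tau(t+\delta)=\tau$ if $|\delta|\le1$. Thus $B_i(t)\le C\phi(\delta)/\tau$ there, and this region contributes at most $Ch_i/\tau$.

On $\cI$, let $\bar\delta=\sup_{\cI}|\delta_i|$. If $\bar\delta\ge1$, then $B_i\le C\bar\delta\le Ch_i$. Otherwise $\bar\delta^2\le Ch_i$, and $B_i$ vanishes on $\cI$ outside $Z=Z_i(\bar\delta)$. Use the second bound on $B_i$ where $\rho\ge\sqrt\tau$, and the first on the remaining set, which has measure at most $C\sqrt\tau$. Since $\rho^{-1/2}$ is integrable on $\cI$ and $|Z|\le C$,
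\begin{align*}
\int_{\cI}B_i\,p
&\le C\bar\delta^2/\tau+C\tau^{3/4}\bar\delta\,|Z|+C\bar\delta\min(|Z|,\sqrt\tau)\\
&\le C\bar\delta^2/\tau+C\tau\min(|Z|,\sqrt\tau)^2 .
\end{align*}
By \eqref{ZBound}, $\min(|Z|,\sqrt\tau)^2\le C(\sqrt\tau\,m_i+\tau^{3/2}a_i^2+\bar\delta^2)$. This proves \eqref{BBound}, and hence \eqref{Transport}.

\subsubsection{Counting large residuals}

We return to the solution $\theta$, $u$ of the original problem, with residual vector $r=y-S\theta=e-u$. For $t>0$, choose
\[
\omega=\big(\mathrm{sign}(r_i)\,1\{|r_i|\ge t\}\big)_{i=1}^N,\qquad
\nu(t)=\sum_i\Prob(|r_i|\ge t).
\]
Subadditivity and concavity of entropy give
\[
H\le\nu(t)\log\frac{6N}{\nu(t)}\le C[\nu(t)+N^{-2}]\log N .
\]
The duality gap can be written as
\[
\Phi_0-\mathcal{D}(y,\eta')=\sum_i\big[V(r_i)+V^*(\eta_i')-\eta_i'r_i\big]+\tfrac12|\theta-S\eta'|^2 ,
\]
and every term is nonnegative. If $\omega_i\ne0$, the $i$th bracket is at least $t(L-\omega_i\eta_i')-C$. Since $\eta'$ is independent of $\omega$, \eqref{MeanZero} gives $\E\omega_i\eta_i'=0$. So \eqref{Transport} yields
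\[
(Lt-C)\,\nu(t)\le G(\tau)+C\tau^{3/2}d+C\tau^{-1}[\nu(t)+N^{-2}]\log N .
\]
Let $M$ be a power of two with $C_2\log N\le M\le2C_2\log N$, where $C_2$ is a large constant, and put $t_0=M/\tau_0$. For each power of two $t\ge t_0$, take $\tau=M/t$. The term in $\nu(t)$ on the right is then absorbed on the left, and
\[
t^2\nu(t)\le CM\Big[\frac{G(\tau)}{\tau}+\sqrt\tau\,d\Big]+C\frac{t^2}{N^2}.
\]
Sum over the powers of two in $[t_0,C_1N]$. By \eqref{Summable}, $\sum_tt^2\nu(t)\le CMd+C$.

We now split $\Ehat$ according to the size of $|u_i|$. The errors with $|u_i|<2t_0$ contribute at most $Ct_0d$ by Lemma \ref{BaseLemma}. Those with $|u_i|>C_1N$ contribute at most $C$ by Lemma \ref{CrudeLemma}. If $2t\le|u_i|<4t$, then $|r_i|\ge t$ or $|e_i|\ge t$. For large $C_2$, the remaining errors therefore contribute at most
\[
16\sum_tt^2\big[\nu(t)+N\Prob(|e_1|\ge t)\big]\le CMd+C .
\]
Thus $\Ehat\le Cd\log N$ when $d\ge\frac12$. Lemma \ref{CrudeLemma} covers smaller $d$, and \eqref{BayesRisk} completes the proof.

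\subsection{Proof of Proposition \ref{SubspaceProposition}}

Fix $(e,\zeta)$ and let $P^\perp=\Id-P$. The error vector $u^\lambda$ minimizes
\[
\sum_iV(e_i-u_i)+\tfrac12|\lambda^{-1/2}Pu+P\zeta|^2+\tfrac12|\lambda^{1/2}P^\perp u+P^\perp\zeta|^2 .
\]
By \eqref{Crude} it is bounded as $\lambda\to\infty$, and comparison with $u=0$ shows that $P^\perp u^\lambda\to0$. Comparing it with $v-\lambda^{-1/2}P^\perp\zeta$, for arbitrary $v\in\mathcal{L}$, shows that every limit point minimizes $\sum_iV(e_i-u_i)$ over $\mathcal{L}$. Hence $\liminf|u^\lambda|^2\ge Q_{\mathcal{L}}(e)$. Fatou's lemma and \eqref{BayesRisk} complete the proof.

\subsection{Proof of Theorem \ref{SkewTheorem}}\label{SkewProof}

If $|u_i|\le C_1N$, then $u_i^2\le C_1N\phi(u_i)$. The upper bound follows from Lemmas \ref{BaseLemma} and \ref{CrudeLemma} and \eqref{BayesRisk}.

For the lower bound we may suppose, by reflection, that $\mu=\E e_1$ exceeds every minimizer of $V$. Choose $s<\mu$ with $\psi(s)>0$, and take $\kappa$ in Example \ref{SkewExample} with $\kappa\sup|\psi|<\psi(s)$. At a minimizer over $\mathcal{L}$, there are subgradients $\eta_i\in\partial V(e_i-u_i)$ with $\eta_i=-\kappa\eta_N<\psi(s)$ for $i<N$. Hence $e_i-u_i\le s$ for these $i$, and $u_N\ge\kappa\sum_{i<N}(e_i-s)$. By Jensen's inequality,
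\[
\E Q_{\mathcal{L}}\ge\kappa^2(\mu-s)^2(N-1)^2 .
\]
Proposition \ref{SubspaceProposition} completes the proof.

\subsection{Proof of the lower bound in Theorem \ref{LogTheorem}}\label{LogLowerProof}

Since $\cR_V(N)\ge1$, we may take $N$ large. Consider Example \ref{LogExample}. The cubes of $\mathcal{A}$ lie in $\{5k\le\|x\|_1\le26k\}$, so by comparing volumes there are at most $(52k)^k/k!\le142^k$ of them. The nodes and cubes together number at most $300^k\le N^{0.29}$, and so all the coordinates fit in $\mathbf{R}^N$.

Index the noise in the same way as $u$. Let $W_l=\sum_je_{l,j}$ for $0\le l\le k$, let $\bar x=(W_1,\ldots,W_k)/W_0$, and let $E_0=\sum_v|e_v|+\sum_A|e_A|$. With probability at least $c$, all of the following hold:
\[
\frac{\sqrt n}{20}\le W_0\le\frac{\sqrt n}{10},\qquad
k\sqrt n\le\sum_{l=1}^k|W_l|\le\tfrac54k\sqrt n,\qquad
\min_l\dist(\bar x_l,\mathbf{Z})\ge k^{-2},\qquad E_0\le N^{0.3}.
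\]
Indeed, the probability of the first event has a positive limit by the central limit theorem. The second has probability tending to one by Chebyshev's inequality, because $\E|W_l|/\sqrt n\to2/\sqrt\pi$. Given $W_0$ in the stated range, each $\bar x_l$ has a unimodal density bounded by a constant, so the third fails with probability $O(1/k)$. The fourth has probability tending to one by Markov's inequality.

On this event, $\bar x$ is a convex combination of the nodes of some $A_0\in\mathcal{A}$. Define $\gamma\in\mathbf{R}^{k+1}$ by $\gamma\cdot(1,x)=f(x)$ for $x\in A_0$. Then
\[
\gamma\cdot(1,x)=\varsigma\cdot x+\tfrac12+k^{-3}q_0(x),
\]
where $\varsigma\in\{\pm1\}^k$ and $q_0$ is the affine function that agrees with $\sum_lq(x_l)$ on $A_0$. The slopes of $q_0$ are $O(k)$, and its values on $\{\|x\|_1\le26k\}$ are $O(k^2)$. For large $k$ we therefore have $\|\gamma\|_\infty\le\frac54$, and $5k\le f(v)\le27k$ at all nodes.

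Put $t_v=\gamma\cdot z_v$ and $\kappa=k^{-7}$. These numbers have three properties.
\begin{enumerate}
\item[(a)] If $v\in A_0$, then $t_v=1$.
\item[(b)] If $v\notin A_0$, then $|t_v|\le1-\kappa$. Some coordinate of $v$ is at distance at least $k^{-2}$ from the corresponding interval of $A_0$, and the slope of $q$ jumps by $2$ at each integer. Hence $f(v)-\gamma\cdot(1,v)\ge2k^{-5}$. Also $f(v)+\gamma\cdot(1,v)\ge1+k^{-3}q_0(v)\ge\frac12$.
\item[(c)] If $v$ and $v'$ are nodes of the same cube, then $|t_v-t_{v'}|\le\frac12$. Both $f$ and $\gamma\cdot(1,\cdot)$ vary by at most $5k/4$ on the cube, while $f\ge5k$ and $|t_{v'}|\le1$.
\end{enumerate}

The objective is $\|e-u\|_1$. Minimize it over the $u_{l,j}$ subject to \eqref{Constraints}, and then set the $e_v$ and $e_A$ to zero. This last step changes it by at most $E_0$, and the result is
\[
\mathcal{J}=\|R\|_1+\sum_v|u_v|+\sum_A|u_A|,\qquad R=W-4\sum_vu_vz_v .
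\]
We have the identity
\begin{equation}\label{Certificate}
\mathcal{J}-\tfrac12\gamma\cdot W=\big(\|R\|_1-\tfrac12\gamma\cdot R\big)
+\sum_A\Big[\sum_{v\in A}|u_v|+|u_A|-2\sum_{v\in A}t_vu_v\Big].
\end{equation}
The first term on the right is at least $\frac38\|R\|_1$. The bracket for $A_0$ is nonnegative by (a). For $A\ne A_0$, properties (b) and (c) give a number $s_A\in[-1,1]$ with $|2t_v/(1-\kappa)-s_A|\le1$ for all $v\in A$. Thus
\[
2\sum_{v\in A}t_vu_v\le(1-\kappa)\Big(\sum_{v\in A}|u_v|+|u_A|\Big),
\]
and the bracket for $A$ is at least $\kappa\sum_{v\in A}|u_v|$.

The vector $W=W_0(1,\bar x)$ is a nonnegative combination of the $z_v$ with $v\in A_0$. Hence all terms on the right of \eqref{Certificate} can be made zero at once, and $\min\mathcal{J}=\frac12\gamma\cdot W$. Every minimizer of the original objective has $\mathcal{J}\le\min\mathcal{J}+2E_0$. It therefore satisfies $\|R\|_1\le6E_0$ and $\sum_{v\notin A_0}|u_v|\le2E_0/\kappa$. Consequently
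\[
4u_{A_0}=\gamma\cdot W-\gamma\cdot R-4\sum_{v\notin A_0}t_vu_v\ge W_0f(\bar x)-Ck^7N^{0.3}.
\]
Here $W_0f(\bar x)\ge\sum_{l\ge1}|W_l|\ge k\sqrt n$, and $k^7N^{0.3}=o(\sqrt n)$. Thus $Q_{\mathcal{L}}\ge ck^2n\ge cN\log N$ with probability at least $c$. Proposition \ref{SubspaceProposition} gives $\cR_V(N)\ge c\log N$, which completes the proof.

\end{document}
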